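# Transfer Quantities Without an Oracle: Finite-Sample Risk and the Price of Adaptation in Multi-Source Transfer Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Source samples reduce the variance of a target model but add bias. Zhang et al. [1] gave an asymptotic K-L formula for this trade-off. It assumes a fixed dimension $d$, a fixed number $K$ of sources, and sources within $O(N_0^{-1/2})$ of the target, where $N_0$ is the target sample size. Its minimizer depends on unknown parameters. We prove a finite-sample version that allows growing $d$, any $K$, and distant sources. We then determine how closely its optimum can be approached from data. With $N$ samples in total, a shrinkage estimator loses at most $\frac{K+1}{2}(\frac1{N_0}-\frac1N)$ in the regime of [1], and this constant is optimal as $K/d\to0$. In growing dimension with comparable sample sizes, the optimum is attainable to first order if and only if $K=o(\sqrt d)$. Against an oracle that knows only the source distances, constant-factor adaptation is possible up to $K=d/\operatorname{polylog}d$. This closes a polynomial gap left by Chakraborty and Maity [3].

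## 1 Introduction

When target data are scarce, it is natural to train on related source data as well, and one must decide how much to take from each source. The main theorem of Zhang et al. [1] expresses the expected Kullback-Leibler (K-L) error of the pooled maximum likelihood estimator (MLE) as a variance term plus a bias term. Minimizing it gives the optimal transfer quantities. Their sequel [2] also optimizes nonnegative source weights.

Both results are limits in fixed dimension, and both describe an oracle: the optimal choice depends on the parameter being estimated. Recent work on data-driven transfer [3, 4, 5] mostly competes with weaker oracles, which cannot exploit cancellation between source biases. This leaves the question: *when is the optimal-transfer formula valid, and how close can an actual estimator come to its minimum?*

Our contributions are as follows.

a) We prove the formula with an explicit remainder. The dimension may be nearly proportional to the pooled sample size, and we identify the largest admissible source distance. A corrected formula covers distant sources (Theorem 4).

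b) We show that a tuning-free estimator competes with all quantities and all weights, including negative weights, in general regular models (Theorem 5). Up to small errors, this benchmark is the minimax risk over all estimators (Theorem 6).

c) We determine the price of not knowing the discrepancies, in additive form (Theorem 7) and in multiplicative form (Theorem 8). We also close the gap in [3] up to logarithms (Theorem 9).

**Table 1: Number of sources for which the oracle can be matched from data, with equal sample sizes.**

| Work | Oracle knows | Accuracy | Possible | Impossible |
|---|---|---|---|---|
| [1, 2] | all discrepancies | not treated | not treated | not treated |
| Theorem 8 | all discrepancies | $1+o(1)$ | $K=o(\sqrt d)$ | otherwise |
| [3] | distances | $O(1)$ | $K=O(\sqrt d)$ | $K\gg d$ |
| Theorem 9 | distances | $O(1)$ | $K\le d/\log^7d$ | $K\gg d$, by [3] |

## 2 Related Work

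Three lines of research are relevant. The first derives risk formulas for pooled or weighted estimators [1, 2, 6]. The second studies adaptation to unknown source biases [3, 4, 5]. The third is Stein shrinkage [7, 8, 9, 10], which supplies our main estimator. Appendix B gives a closer comparison and identifies the borrowed ideas.

## 3 Problem Formulation

Task $0$ is the target and tasks $1,\dots,K$ are the sources. Task $k$ has $N_k$ i.i.d. samples from $P_{\theta_k}$, independently of the other tasks. Let $N=\sum_{k=0}^KN_k$, $\delta_k=\theta_k-\theta_0$ and $\Theta=[\delta_1,\dots,\delta_K]$.

The model has positive densities $p_\theta$, and $\ell_\theta=-\log p_\theta$ is twice continuously differentiable in $\theta$. Put $H(\vartheta,\theta)=\mathbb E_\vartheta\nabla^2\ell_\theta$ and $\Sigma(\vartheta,\theta)=\operatorname{Cov}_\vartheta\nabla\ell_\theta$.

Fix $L\ge1$. The parameter set $\Omega\subset\mathbb R^d$ is compact and convex, has diameter at most $Ld$, and contains a ball $B(\theta^\circ,2/L)$. Task parameters satisfy $B(\theta_k,1/L)\subset\Omega$, and estimators take values in $\Omega$. For all $\vartheta,\theta,\theta'\in\Omega$ and unit vectors $u$, we assume:

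- **(R1)** $\mathbb E_\theta\nabla\ell_\theta=0$ and $H(\theta,\theta)=\Sigma(\theta,\theta)=:J(\theta)$. Also $\Sigma(\vartheta,\theta)\succeq I/L$ and $D(P_\vartheta\|P_\theta)\ge|\theta-\vartheta|^2/L$.
- **(R2)** Under $P_\vartheta$, both $u^T(\nabla\ell_\theta-\mathbb E_\vartheta\nabla\ell_\theta)$ and $u^T\nabla^2\ell_\theta\,u$ have sub-exponential norm at most $L$.
- **(R3)** $H$ and $\Sigma$ are $L$-Lipschitz in each argument, in operator norm.
- **(R4)** $\|\nabla^2\ell_\theta(x)-\nabla^2\ell_{\theta'}(x)\|\le M_3(x)|\theta-\theta'|$, where $\mathbb E_\vartheta M_3\le Ld^L$.

These conditions hold, for some $L$, in every identifiable $C^3$ model on a finite alphabet with positive probabilities and nonsingular Fisher information on $\Omega$. They hold with $L$ independent of $d$ for $\mathcal N(\theta,I)$, for product Bernoulli models with bounded logits, and for logistic regression with standard Gaussian covariates and bounded $|\theta|$. Convexity of $\ell_\theta$ is not required. The constants $c,C>0$ depend only on $L$.

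Given quantities $n_k\le N_k$ with $n_0=N_0$, and a probability vector $w$, the weighted MLE is
$$\hat\theta_{n,w}\in\arg\min_{\theta\in\Omega}\sum_{k=0}^K\frac{w_k}{n_k}\sum_{i=1}^{n_k}\ell_\theta(X_{k,i}).$$
Tasks with $w_k=0$ are omitted. The pooled MLE of [1] has $w_k=n_k/(N_0+s)$, where $s=\sum_{k\ge1}n_k$.

We use the following classical result.

**Lemma 1** (James-Stein [7]). *Let $X\sim\mathcal N(\mu,I_{\kappa+2})$ with $\kappa\ge1$. The estimator $(1-\kappa/|X|^2)_+X$ has squared-error risk at most $\kappa+2-\kappa^2\,\mathbb E|X|^{-2}$. Moreover, $1/(\kappa+|\mu|^2)\le\mathbb E|X|^{-2}\le1/\kappa$.*

## 4 Theoretical Analysis and Algorithm

We first fix the risk and the benchmarks. We then treat one source and several sources, and finally describe the algorithm.

**Definition 2.** The risk $\mathcal R(\hat\theta)=2\,\mathbb E\,D(P_{\theta_0}\|P_{\hat\theta})$ is twice the K-L measure of [1]. With $J=J(\theta_0)$ and $|x|_J^2=x^TJx$, let
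$$F(n,w)=d\sum_{k=0}^K\frac{w_k^2}{n_k}+\Big|\sum_{k=1}^Kw_k\delta_k\Big|_J^2. \tag{1}$$

For the pooled MLE, the main theorem of [1] states that $\mathcal R=F+o(1/(N_0+s))$. We consider three minima of (1):

- $F_Q$, over integer quantities with pooled weights, as in [1];
- $F_W$, over probability vectors $w$ with $n_k=N_k$, as in [2];
- $F_*$, over all real $w$ with $\sum_kw_k=1$ and $n_k=N_k$.

They satisfy $d/N\le F_*\le F_W\le F_Q\le d/N_0$. We write
$$\varepsilon_m=\sqrt{d\log(em)/m},\qquad \rho=\max_k|\delta_k|,\qquad\kappa=d-K-1.$$
The estimator $\hat\theta_{\rm AH}$, defined in Section 4.3, shrinks the target MLE toward the affine hull of the source estimates.

### 4.1 Single-Source Transfer Learning

**Proposition 3** (proved in Appendix C.3). *Let $K=1$, $d\ge3$, $N_1\asymp N_0$, $d\log N_0=o(N_0)$ and $|\delta_1|\to0$. Put $t=|\delta_1|_J^2/d$. Uniformly in $n_1$, the pooled MLE has risk*
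$$(1+o(1))\,d\Big(\frac1{N_0+n_1}+\frac{n_1^2\,t}{(N_0+n_1)^2}\Big).$$
*Without knowledge of $t$,*
$$\mathcal R(\hat\theta_{\rm AH})\le(1+o(1))\Big(F_*+\frac2{N_0}\Big),\qquad F_*=\frac{d}{N_0+N_1/(1+N_1t)}.$$

To compare the two, put $x=N_0t$, let $N_1/N_0\to\infty$ in the formulas, and ignore rounding.

- **Case 1 ($0<x\le1/2$).** The best quantity is $N_1$, and $F_Q/F_*\to1+x$.
- **Case 2 ($x>1/2$).** The best quantity discards samples, and $F_Q/F_*\to(1-\frac1{4x})(1+\frac1x)$. This equals $25/16$ at $x=2/3$.

In high dimension, a data-driven estimator can therefore beat the oracle choice of quantity.

### 4.2 Multi-Source Transfer Learning

Define
$$b_k=-J^{-1}\mathbb E_{\theta_k}\nabla\ell_{\theta_0},\qquad d_k=\operatorname{tr}\big(J^{-1}\Sigma(\theta_k,\theta_0)\big),\qquad F^\sharp=\sum_k\frac{w_k^2d_k}{n_k}+\Big|\sum_kw_kb_k\Big|_J^2,$$
$$m=\min_k\frac{n_k}{w_k},\qquad \gamma=\sup_{\theta\in\Omega}\Big\|\sum_kw_kH(\theta_k,\theta)-H(\theta_0,\theta)\Big\|.$$

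**Theorem 4** (proved in Appendix C.2). *Let $K$, $n$ and the probability vector $w$ be arbitrary, and write $\mathcal R=\mathcal R(\hat\theta_{n,w})$.*

*(a) If $\varepsilon_m+\gamma\le c$, then*
$$\big|\sqrt{\mathcal R}-\sqrt{F^\sharp}\big|\le C\big(\varepsilon_m+\gamma+\sqrt{F^\sharp}\big)\sqrt{F^\sharp}.$$

*(b) If $\varepsilon_m+\rho\le c$, then*
$$\big|\sqrt{\mathcal R}-\sqrt F\big|\le C\big(\varepsilon_m\sqrt F+\rho^2\big).$$

For the pooled MLE, $m=N_0+s$. The formula of [1] thus has relative error $o(1)$ whenever $d\log m=o(m)$ and $\rho=o((d/m)^{1/4})$. This allows $N_0\ll d$ and any number of sources. Example 1 shows that the radius cannot be enlarged. In the regime of [1], the remainder improves to $O(N_0^{-3/2}\sqrt{\log N_0})$.

In natural exponential families and in logistic regression, $\gamma=0$. Part (a) then needs no individual source to be near the target.

The next result removes the oracle.

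**Theorem 5** (proved in Appendix C.3). *Let $K\le d-2$ and $\varepsilon_{N_0}\le c$.*

*(a) Let the source estimates $Y_1,\dots,Y_K$ be any square-integrable vectors independent of the target sample. For every real $w$ with $\sum_kw_k=1$,*
$$\sqrt{\mathcal R(\hat\theta_{\rm AH})}\le\Big(\frac{\kappa w_0^2+K+1}{N_0}+\mathbb E\Big|\sum_{k\ge1}w_k(Y_k-\theta_0)\Big|_J^2\Big)^{1/2}+C\varepsilon_{N_0}\sqrt{\frac d{N_0}}.$$

*(b) If the $Y_k$ are the source MLEs and $\eta:=\rho+(\sum_{k}\varepsilon_{N_k}^2)^{1/2}+\varepsilon_{N_0}\sqrt{N/N_0}\le c$, then*
$$\mathcal R(\hat\theta_{\rm AH})\le(1+C\eta)\Big(F_*+\frac{K+1}{N_0}\Big).$$

Taking $w=(1,0,\dots,0)$ in (a) rules out negative transfer to first order, whatever the sources are.

Next we show that knowing the matrix $\Theta^TJ\Theta$ does not allow one to improve on $F_*$. For $G\succeq0$, let $F_*(G)$ be the value of $F_*$ when $\Theta^TJ\Theta=G$.

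**Theorem 6** (proved in Appendix C.4). *Let $K\le d$, $r=(d/N_0)^{1/3}$ and $\rho_G=\max_k\sqrt{G_{kk}}$, with $r+\rho_G\le c$. Over configurations with $|\theta_0-\theta^\circ|\le r$ and $\Theta^TJ(\theta_0)\Theta\preceq G$,*
$$\inf_{\hat\theta}\sup\mathcal R(\hat\theta)\ge\Big(1-C\Big(r+\rho_G+\sqrt{\tfrac{K+\log d}{d}}\Big)\Big)F_*(G).$$

Since $F_*(G)$ is monotone in $G$, the estimator $\hat\theta_{\rm AH}$ is asymptotically minimax, with the exact constant, on all these classes at once. This holds whenever the error terms in Theorems 5 and 6 vanish and $KN=o(dN_0)$.

The following two theorems show that the term of order $K/N_0$ is unavoidable. The first uses the asymptotic regime of [1, 2].

**Theorem 7** (proved in Appendix C.5). *Fix the model and $K\le d-2$. Let $N_0\to\infty$, $N_k/N_0\to\nu_k\in(0,\infty)$ and $\theta_k=\theta^\circ+h_k/\sqrt{N_0}$. For either $F\in\{F_W,F_*\}$, define the price of an estimator sequence by*
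$$\mathcal P(\hat\theta)=\sup_{h_0,\dots,h_K}\ \limsup_{N_0\to\infty}\frac{\mathcal R(\hat\theta)-F}{1/N_0-1/N}.$$
*There is an absolute constant $C_0$ such that*
$$K+1-\min\{2,\,C_0(K/d)^{1/4}\}\le\inf_{\hat\theta}\mathcal P(\hat\theta)\le\mathcal P(\hat\theta_{\rm AH})\le K+1.$$

**Theorem 8** (proved in Appendix C.6). *Let $L$ be fixed, $d\to\infty$, $K\le d-2$, $N_k\asymp N_0$ uniformly in $k$, and $Kd\log N_0=o(N_0)$. Let $\bar\rho\to0$ with $\bar\rho\sqrt{N_0}/K\to\infty$. For each $F\in\{F_Q,F_W,F_*\}$,*
$$\inf_{\hat\theta}\ \sup_{\rho\le\bar\rho}\frac{\mathcal R(\hat\theta)}{F}=(1+o(1))\Big(1+\frac{KN}{dN_0}\Big),$$
*and $\hat\theta_{\rm AH}$ attains this value. In particular, the ratio tends to one if and only if $K=o(\sqrt d)$.*

The lower bound uses sources whose biases cancel. Without cancellation, the threshold moves from $\sqrt d$ to about $d$. We prove this in the setting of [3], which uses squared error in $\mathbb R^d$ and none of the model assumptions of Section 3.

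**Theorem 9** (proved in Appendix C.7). *Let $N_1=\dots=N_K=n$. Let $Y_0,\dots,Y_K$ be independent, with*
$$\mathbb P\big(u^T(Y_k-\theta_k)>t\big)\le Le^{-N_kt^2/L}\quad\text{for all unit }u\text{ and }t>0.$$
*Put $\Lambda=\log(edK)$. There is an estimator, using no knowledge of the $\delta_k$, such that*
$$\mathbb E|\hat\theta-\theta_0|^2\le C\min_{S\subseteq\{1,\dots,K\}}\Big(\frac{d+\Lambda^4K}{N_0+|S|n}+\max_{k\in S}|\delta_k|^2\Big)+\frac{C\Lambda^7}{N_0}.$$

The oracle rate of [3] is this minimum without the term $\Lambda^4K$, and it is at least $d/N$. The cost of adaptation is therefore at most $C(1+\Lambda^4K/d+\Lambda^7N/(dN_0))$. This is bounded when
$$K\le\Lambda^{-7}\min\{d,\ dN_0/n\}.$$
Chakraborty and Maity [3, Table 1] obtain adaptation for $K=O(\min\{d,\sqrt{dN_0/n}\})$ and impossibility for $K\gg\min\{d,dN_0/n\}$. Theorem 9 reaches their impossibility boundary up to logarithms.

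### 4.3 Practical Algorithm

The estimator $\hat\theta_{\rm AH}$ requires one least-squares problem and no tuning.

**Algorithm 1 (affine-hull shrinkage).**

1. Compute the target MLE $Y_0$ and set $\hat J=J(Y_0)$.
2. Take source estimates $Y_1,\dots,Y_K$, by default the source MLEs. Let $\mathcal A$ be their affine hull. If needed, enlarge it to dimension $K-1$ without using target data.
3. Let $r$ be $Y_0$ minus its projection onto $\mathcal A$ in the norm $|\cdot|_{\hat J}$.
4. Return the Euclidean projection onto $\Omega$ of
$$\check\theta=Y_0-\min\Big\{1,\frac{\kappa}{N_0|r|_{\hat J}^2}\Big\}\,r.$$

## 5 Worked Examples

We report no experiments. The following examples are consequences of the theorems.

**Example 1 (the radius is sharp).** Take the product Bernoulli model with logits $\theta_0=(1,\dots,1)$ and $\theta_{1},\theta_2=\theta_0\pm\rho e_1$. Pool $n$ samples from each task, with $d\log n=o(n)$ and $\rho=(d/n)^{1/4}$. Then $F=d/(3n)$, whereas $\sum_kw_kb_k=-(\frac13+o(1))\tanh(\frac12)\rho^2e_1$. Theorem 4(a) gives
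$$\mathcal R/F\to1+\tfrac13J_{11}\tanh^2(\tfrac12)>1,\qquad J_{11}=e/(1+e)^2.$$

**Example 2 (beating both earlier oracles).** In the regime of Theorem 7, let $K=2$, $N_1=N_2=\nu N_0$, $\delta_2=2\delta_1$ and $N_0|\delta_1|_J^2\to d$. Then $F_Q\ge F_W\ge(1-o(1))\,d/(2N_0)$. The weights $(0,2,-1)$ give $F_*\le5d/(\nu N_0)$. Hence
$$\limsup\mathcal R(\hat\theta_{\rm AH})/F_W\le10/\nu+6/d,$$
which can be arbitrarily small.

## 6 Conclusion

The optimal-transfer formula holds well beyond fixed dimension, and its minimum over signed weights is a minimax limit. Learning that minimum from data costs about $K+1$ degrees of freedom at the target's noise level. With comparable sample sizes, this cost is negligible exactly when $K=o(\sqrt d)$. If only source distances matter, adaptation remains possible for nearly $d$ sources.

## Appendix A: Notations

We use $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the operator norm. For a random vector, $\|\xi\|_p=(\mathbb E|\xi|^p)^{1/p}$. We also write
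$$N_S=N-N_0,\qquad\Gamma=1/N_0-1/N,\qquad v=\sum_kw_k^2/n_k.$$
The *cosine prior of half-width $b$* has density $b^{-1}\cos^2(\pi x/(2b))$ on $[-b,b]$. Its Fisher information is $\pi^2/b^2$.

## Appendix B: Extended Related Work

### B.1 Transfer Learning Theory

Theorem 4 uses standard likelihood localization; see [11] for general finite-sample expansions. Weighted training with one surrogate source is analyzed in [6].

The shrinkage rule itself is classical. Shrinkage toward a subspace goes back to Lindley and Stein, toward one biased estimator to [8], and toward a restricted MLE to [10]. In the Gaussian model, the unclipped rule is one column of the Efron-Morris estimator, for which Matsuda [9] proves an oracle inequality and Pinsker-type minimaxity. Our Gaussian upper bounds are close to that literature. We add validity in non-Gaussian models of growing dimension, and the matching bounds of Theorems 7 and 8. The prior in Theorem 6 follows Pinsker's idea of a nearly Gaussian least favorable prior.

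### B.2 Multi-Source Transfer Learning

Blanchard et al. [4] aggregate empirical means with convex weights and prove minimax results for neighborhood classes. They suggest that full optimization over the Gram matrix is unattainable with many tasks. Theorem 8 locates that transition.

Jing et al. [5] allow unequal covariances. Their single-source remainder is $4\Gamma$ in the isotropic Gaussian case, and their multi-source oracle result requires separation between sources.

As in the two-cluster construction of [3], our adaptation lower bounds move the target without moving the sources. Theorem 9 combines recursive dimension halving [15] with the selection of a list element by trusted data [16].

## Appendix C: Proofs

### C.1 Linearization

By (R1) and (R2), $I/C\preceq J(\theta)\preceq CI$. For $\Delta=\theta-\theta_0$,
$$D(P_{\theta_0}\|P_\theta)=\int_0^1(1-t)\,\Delta^TH(\theta_0,\theta_0+t\Delta)\Delta\,dt.$$
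So $|2D-|\Delta|_J^2|\le C|\Delta|^3$, and hence $|\sqrt{2D}-|\Delta|_J|\le C|\Delta|^2$. For any estimator, with $\Delta=\hat\theta-\theta_0$, this gives
$$\big|\sqrt{\mathcal R}-(\mathbb E|\Delta|_J^2)^{1/2}\big|\le C\|\Delta\|_4^2. \tag{2}$$

Write the weighted objective as $\hat L(\theta)=\sum_ia_i\ell_\theta(X_i)$. Then $\sum a_i=1$, $\max a_i=1/m$ and $m^{-2}\le v=\sum a_i^2\le m^{-1}$. Put $g=-J^{-1}\nabla\hat L(\theta_0)$, so that $\mathbb E|g|_J^2=F^\sharp$.

**Lemma 10.** *If $\varepsilon_m+\gamma\le c$, then $\Delta=\hat\theta_{n,w}-\theta_0$ satisfies*
$$\|\Delta\|_4\le C\sqrt{F^\sharp},\qquad\|\Delta-g\|_2\le C\big(\varepsilon_m+\gamma+\sqrt{F^\sharp}\big)\sqrt{F^\sharp}.$$

*Proof.* Each coordinate of $g-\mathbb Eg$ has $L^4$ norm at most $C\sqrt v$, and $d_k\ge d/C$. Thus $\|g\|_4\le C\sqrt{F^\sharp}$ and $\sqrt{F^\sharp}\ge c/m$. Also $d\le m$.

Let $\zeta=\sup_\theta\|\nabla^2\hat L(\theta)-\mathbb E\nabla^2\hat L(\theta)\|$. Take an $m^{-L-13}$-net of $\Omega$ and a $1/4$-net of the unit sphere. There are at most $e^{Cd\log(em)}$ pairs of net points. For each pair, Bernstein's inequality bounds the probability that the quadratic form deviates by $t$ by $2e^{-cm\min(t,t^2)}$.

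By Markov's inequality, $\sum a_iM_3(X_i)\le Ld^Lm^{12}$ with probability at least $1-m^{-12}$. The discretization error in $\theta$ is then at most $2L/m$. Taking $t$ to be a large multiple of $\varepsilon_m$, the event $E=\{\zeta\le C\varepsilon_m\}$ has $\mathbb P(E^c)\le Cm^{-12}$.

On $E$, Taylor's formula for $\hat L(\theta)-D(P_{\theta_0}\|P_\theta)$ and (R1) give
$$0\ge\hat L(\hat\theta)-\hat L(\theta_0)\ge|\Delta|^2/L-|Jg||\Delta|-\tfrac12(\zeta+\gamma)|\Delta|^2.$$
Hence $|\Delta|\le C|g|$. If $|\Delta|<1/L$, then $\nabla\hat L(\hat\theta)=0$. Since $\|\nabla^2\hat L(\theta)-J\|\le\zeta+\gamma+L|\theta-\theta_0|$, we obtain
$$|\Delta-g|\le C(\varepsilon_m+\gamma+|g|)\,|g|.$$
If $|\Delta|\ge1/L$, then $|g|\ge c$, and the same bound follows from $|\Delta|\le C|g|$.

Finally, $\|\Delta1_{E^c}\|_4\le Cdm^{-3}$ and $\|g1_{E^c}\|_2\le Cm^{-3}\|g\|_4$. Both are at most $C\varepsilon_m\sqrt{F^\sharp}$. ∎

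### C.2 Proof of Theorem 4

Part (a) follows from Lemma 10 and (2).

For (b), use $Jb_k=\int_0^1H(\theta_k,\theta_k-t\delta_k)\delta_k\,dt$ and (R3) to get
$$|b_k-\delta_k|\le C|\delta_k|^2,\qquad|d_k-d|\le Cd|\delta_k|,\qquad\gamma\le L\rho. \tag{3}$$
Therefore
$$|\sqrt{F^\sharp}-\sqrt F|\le C(\rho\sqrt{dv}+\rho^2)\le C(dv+\rho^2).$$
Also $\sqrt{F^\sharp}\le C(\sqrt{dv}+\rho)$, so $(\gamma+\sqrt{F^\sharp})\sqrt{F^\sharp}\le C(dv+\rho^2)$. Since $dv\le\varepsilon_m\sqrt F$, part (a) implies (b). ∎

### C.3 Proof of Theorem 5 and Proposition 3

Fix the source estimates and put $\tau^2=\kappa/N_0$. For a matrix $A\succ0$, let $r_A(y)$ be the residual of $y$ from $\mathcal A$ in the norm $|\cdot|_A$. Set
$$T_A(y)=y-\lambda\,r_A(y),\qquad\lambda=\min\{1,\tau^2/|r_A(y)|_A^2\}.$$
Then $\check\theta=T_{\hat J}(Y_0)$.

**Stability.** We have $\lambda|r_A|_A\le\tau$. The map $r\mapsto\lambda r$ is the identity inside the ball of radius $\tau$ and an inversion outside it, so it is 1-Lipschitz. Thus $T_A$ is 2-Lipschitz in $|\cdot|_A$.

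Now move $A$ linearly from $J$ to $\hat J$. For every direction $u$ of $\mathcal A$, we have $u^TAr=0$. Differentiating and then taking $u=\dot r$ gives $|\dot r|_A^2=-\dot r^T\dot Ar$. Hence $|\dot r|\le C\|\dot A\||r|$, and $|\dot\lambda|\le C\|\dot A\|\lambda$ almost everywhere. It follows that
$$|T_{\hat J}(y)-T_J(y)|\le C\tau\|\hat J-J\|,$$
uniformly in $y$ and $\mathcal A$.

**Gaussian coupling.** Bonis [12, Theorem 1] proves the following. For i.i.d. centered vectors with identity covariance and finite fourth moment, the normalized sum of $n$ terms is within
$$14\,d^{1/4}\big\|\mathbb E[XX^T|X|^2]\big\|_{\rm HS}^{1/2}\big/\sqrt n$$
of $\mathcal N(0,I)$ in 2-Wasserstein distance.

For the standardized target score, (R2) bounds the operator norm of this matrix by $Cd$, and so its Hilbert-Schmidt norm by $Cd^{3/2}$. Together with Lemma 10, this gives a coupling with $Z\sim\mathcal N(0,J^{-1}/N_0)$, independent of the sources, such that
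$$\|Y_0-\theta_0-Z\|_2\le C\varepsilon_{N_0}\sqrt{d/N_0}.$$
Since $\|\hat J-J\|\le C|Y_0-\theta_0|$, stability gives
$$\|\check\theta-T_J(\theta_0+Z)\|_2\le C\varepsilon_{N_0}\sqrt{d/N_0},\qquad\|\check\theta-\theta_0\|_4\le C\sqrt{d/N_0}. \tag{4}$$

Projection onto $\Omega$ does not increase $|\check\theta-\theta_0|$. It is inactive when $|\check\theta-\theta_0|\le1/L$, so it moves $\check\theta$ by at most $L|\check\theta-\theta_0|^2$. By (2), it remains to bound the quadratic risk of $T_J(\theta_0+Z)$.

**Gaussian risk.** The $K-1$ directions along $\mathcal A$ contribute $(K-1)/N_0$. Apply Lemma 1 in the other $\kappa+2$ directions. With $B=\operatorname{dist}_J^2(\theta_0,\mathcal A)$, the conditional risk is at most
$$\frac{K+1}{N_0}+\frac{\tau^2B}{\tau^2+B}\le\frac{K+1}{N_0}+w_0^2\tau^2+(1-w_0)^2B.$$
By the definition of $\mathcal A$, $(1-w_0)^2B\le|\sum_{k\ge1}w_k(Y_k-\theta_0)|_J^2$. Taking expectations proves (a).

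**Part (b).** Apply Lemma 10 to each source alone. It gives $Y_k=\theta_k+g_k+e_k$, with independent centered $g_k$ and
$$\mathbb E|g_k|_J^2\le(1+C\rho)\,d/N_k,\qquad\|e_k\|_2\le C\varepsilon_{N_k}\sqrt{d/N_k}.$$
By Cauchy-Schwarz, $\|\sum w_ke_k\|_2\le C\eta\sqrt{dv}$. Take $w$ attaining $F_*$ in (a). The remaining error is at most $C\eta\sqrt{F_*}$, because $F_*\ge d/N$. This proves (b).

**Proposition 3.** For $K=1$, (3) gives $F^\sharp=(1+O(\rho))F$, and $F\to0$. The first claim follows from Theorem 4(a). The second follows from Theorem 5(b) after minimizing $w_0^2d/N_0+(1-w_0)^2d(t+1/N_1)$. ∎

### C.4 Proof of Theorem 6

In C.4 to C.6, we change coordinates linearly so that $J(\theta^\circ)=I$. This changes distances by at most a factor $C$.

**Lemma 11.** *Let $\theta_k=\theta_k^\circ+A_k\xi$. Suppose $\xi$ has a compactly supported density with Lipschitz square root and Fisher information matrix $I_0$. Suppose all $\theta_k$ lie in $B(\theta^\circ,\varrho)$, with $\varrho\le c$. Then every estimator has average risk at least*
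$$(1-C\varrho)\operatorname{tr}\Big[A_0\Big(\sum_kN_kA_k^TA_k+I_0\Big)^{-1}A_0^T\Big].$$

*Proof.* Let $\theta'$ be the projection of $\hat\theta$ onto that ball. We claim that $2D(P_{\theta_0}\|P_{\hat\theta})\ge(1-C\varrho)|\theta'-\theta_0|^2$. If $|\hat\theta-\theta_0|\le C_1\varrho$, this follows from the expansion in C.1. Otherwise, for large $C_1$, (R1) gives $2D\ge4\varrho^2$.

Let $S$ be the gradient in $\xi$ of the joint log-density of $\xi$ and the data. Integration by parts gives $\mathbb E[(\theta'-\theta_0)S^T]=A_0$. Also
$$\mathbb ESS^T\preceq(1+C\varrho)\sum_kN_kA_k^TA_k+I_0.$$
The matrix Cauchy-Schwarz inequality completes this van Trees argument [13]. ∎

We now build a prior on $d\times K$ matrices with $\|U\|\le1$. Let $\phi$ be the density with i.i.d. $\mathcal N(0,\sigma^2)$ entries, where
$$1/\sigma=\sqrt d+\sqrt K+\sqrt{2\log(2d)}+1.$$
Put $\chi(U)=\min\{1,(1-\|U\|)_+/\sigma\}$, and use the density proportional to $\phi\chi^2$.

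A standard Gaussian matrix has norm above $\sqrt d+\sqrt K+t$ with probability at most $e^{-t^2/2}$. So $\int\phi\chi^2\ge1-1/(2d)$. Since $|\nabla\chi|\le1/\sigma$, the prior information has trace at most
$$\frac{(\sqrt{dK}+2)^2}{\sigma^2(1-1/(2d))}.$$
The prior is invariant under signed permutations of rows and of columns. Its information is therefore a multiple of the identity, at most $d\,(1+C\sqrt{(K+\log d)/d})\,I$.

Set $\Theta=(1+Cr)^{-1/2}UG^{1/2}$. Give the coordinates of $\theta_0-\theta^\circ$ independent cosine priors of half-width $cr/\sqrt d$. Each has information $Cd/r^2=CrN_0$. The resulting prior is supported on the class in the theorem.

The information matrix in Lemma 11 splits into $d$ identical blocks. Up to the relative error in the theorem, each block is bounded by the quadratic form
$$Q(x,u)=N_0x^2+\sum_{k\ge1}N_k\big(x+(G^{1/2}u)_k\big)^2+d|u|^2.$$
Up to the same error, the average risk is thus at least $d/Q(1,u)$ for every $u$.

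Let $w=(w_0,w')$ attain $F_*=F_*(G)$. The Lagrange conditions are $dw_0/N_0=F_*$ and $dw_k/N_k+(Gw')_k=F_*$. For $u=-G^{1/2}w'/F_*$, they give
$$Q(1,u)=\frac d{F_*^2}\Big(d\sum_{k\ge0}\frac{w_k^2}{N_k}+w'^TGw'\Big)=\frac d{F_*}.\qquad∎$$

### C.5 Proof of Theorem 7

The limit experiment consists of independent $Y_k\sim\mathcal N(h_k,I/\nu_k)$. Within it, we write $N_k$ for $\nu_k$ and $\Theta$ for $[h_k-h_0]_{k\ge1}$. The rescaled benchmarks converge to their counterparts in this experiment.

**Upper bound.** By Lemma 10 and the central limit theorem, the rescaled MLEs converge in law to these $Y_k$. Algorithm 1 is almost surely continuous at the limit, and (4) gives uniform integrability. It therefore suffices to bound the Gaussian risk. By Lemma 1, that risk is at most
$$d/N_0-(\kappa/N_0)^2\,\mathbb E|r|^{-2}.$$

Let $X=[Y_k-Y_0]_{k\ge1}$. Its mean is $\Theta$, and its rows are independent with covariance $V=\operatorname{diag}(1/N_k)+\mathbf 1\mathbf 1^T/N_0$. Since $|r|^2=\min_{\mathbf 1^T\alpha=1}|X\alpha|^2$, we have $|r|^{-2}=\mathbf 1^T(X^TX)^{-1}\mathbf 1$. We claim that
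$$\mathbb E(X^TX)^{-1}\succeq(\kappa V+\Theta^T\Theta)^{-1}. \tag{5}$$

After an invertible change of columns, we may assume that $V=I$ and that $\Theta$ has orthogonal columns. The $j$th diagonal entry of $(X^TX)^{-1}$ is the inverse squared distance of column $j$ from the span of the others. Given the others, that squared distance is noncentral $\chi^2_{\kappa+2}$, with noncentrality at most $|\Theta e_j|^2$. By Lemma 1, the entry has finite mean at least $1/(\kappa+|\Theta e_j|^2)$.

Next, negate column $j$ and reflect $\mathbb R^d$ along $\Theta e_j$, with no reflection if $\Theta e_j=0$. This preserves the law of $X$ and negates the off-diagonal entries in row $j$ of $(X^TX)^{-1}$. Their means vanish, which proves (5).

Put $a=\kappa/N_0$ and $B=\min_{\mathbf 1^T\alpha=1}(\kappa\sum_{k\ge1}\alpha_k^2/N_k+|\Theta\alpha|^2)$. By (5), $\mathbb E|r|^{-2}\ge1/(a+B)$. For $w$ attaining $F_*$, the risk is therefore at most
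$$\frac{K+1}{N_0}+\frac{aB}{a+B}\le\frac{K+1}{N_0}+F_*-(K+1)v\le F_*+(K+1)\Gamma.$$
The last step uses $v\ge1/N$. Since $F_*\le F_W$, the bound holds for both benchmarks.

**Reduction of the lower bound.** It suffices to treat $F_W$. Suppose the price $\mathcal P$ is finite. By (R1), $\sqrt{N_0}(\hat\theta-\theta^\circ)$ is tight at $h=0$. The model is locally asymptotically normal [14, Lemma 7.6 and Theorem 7.2]. By Le Cam's third lemma, along a subsequence the rescaled estimator converges in law under every $h$.

The asymptotic representation theorem [14, Theorems 9.3 and 9.4] says that these limits are the laws of one randomized estimator $T$ in the Gaussian experiment. Fatou's lemma gives
$$\mathbb E_h|T-h_0|^2\le F_W(h)+\mathcal P\,\Gamma\quad\text{for all }h. \tag{6}$$

**A simplex of sources.** Identify $\mathbb R^K$ with the first $K$ coordinates of $\mathbb R^d$. Let $\mathcal L=\{x\in\mathbb R^K:\sum x_k=0\}$, with orthogonal projection $P$, and let $q=\dim\mathcal L^\perp=d-K+1$. Put $\bar\alpha_k=N_k/N_S$ and $u_k=e_k-\bar\alpha\in\mathcal L$. For $x\in\mathcal L$ and $M>0$,
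$$\alpha=\bar\alpha+x/M\quad\text{satisfies}\quad\sum_k\alpha_k=1,\qquad\sum_k\alpha_kMu_k=x. \tag{7}$$

For $\mu,z\in\mathcal L^\perp$ and $\sigma^2=1/N_0+1/N_S$, take
$$h_0=x+\mu+\frac{N_S}{N}\sigma z,\qquad h_k=Mu_k+\mu-\frac{N_0}N\sigma z.$$
Note that $(N_S\sigma/N)^2=\Gamma$. The following three statistics are independent and sufficient for $(x,\mu,z)$:
$$PY_0\sim\mathcal N(x,I/N_0),\qquad P^\perp\sum_{k\ge0}\frac{N_k}NY_k\sim\mathcal N(\mu,I/N),$$
$$W=\sigma^{-1}P^\perp\Big(Y_0-\sum_{k\ge1}\bar\alpha_kY_k\Big)\sim\mathcal N(z,I_q).$$
Their laws do not depend on $M$.

For large $M$, the oracle can use source weights $a(N_S/N)\alpha_k$ with $a\in[0,1]$. Thus
$$\limsup_{M\to\infty}F_W\le\frac dN+\Gamma\min_{a\in[0,1]}\big(d(1-a)^2+a^2|z|^2\big)=\frac dN+\Gamma\frac{d|z|^2}{d+|z|^2}.$$

Give $x$, $\mu$ and $z$ independent priors, the first two isotropic Gaussian, and average (6). Let $M\to\infty$, using $F_W\le d/N_0$. Then let the variances of $x$ and $\mu$ tend to infinity. Their Bayes risks tend to $(K-1)/N_0$ and $q/N$, so
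$$\mathcal P\ge K-1+\mathbb E\big|z-\mathbb E[z\mid W]\big|^2-\mathbb E\frac{d|z|^2}{d+|z|^2}. \tag{8}$$
Taking $z=0$ gives $\mathcal P\ge K-1$.

**The remaining two units.** By enlarging $C_0$, we may assume $K\le d/2$. All constants in this step are absolute. Let $\tau=(Kd)^{-1/4}/4$, give $\beta$ the cosine prior on $[1-2\tau,1]$, and let $z\mid\beta\sim\mathcal N(0,(\beta^{-1}-1)I_q)$. With $\hat\beta=\mathbb E[\beta\mid W]$,
$$\mathbb E\big|z-\mathbb E[z\mid W]\big|^2=q\,\mathbb E(1-\beta)+\mathbb E\big[(\hat\beta-\beta)^2|W|^2\big].$$

The derivative in $\beta$ of the joint log-density of $(\beta,W)$ is $S=S_0(\beta)+(q-\chi)/(2\beta)$. Here $\mathbb ES_0^2=\pi^2/\tau^2$, and $\chi=\beta|W|^2\sim\chi_q^2$ is independent of $\beta$. Integration by parts gives
$$\mathbb E\big[|W|^2(\hat\beta-\beta)S\big]=\mathbb E|W|^2\ge q.$$
Since $\mathbb E[\chi(\chi-q)^2]=2q(q+4)$, Minkowski's inequality gives
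$$\big(\mathbb E|W|^2S^2\big)^{1/2}\le(1-2\tau)^{-3/2}\Big(\pi\sqrt q/\tau+\sqrt{q(q+4)/2}\Big).$$
By Cauchy-Schwarz,
$$\mathbb E\big[(\hat\beta-\beta)^2|W|^2\big]\ge2-C\big(\tau+1/(\tau\sqrt q)\big).$$

For the last term of (8), put $\lambda=q(\beta^{-1}-1)$. By Jensen's inequality, its conditional mean given $\beta$ is at most
$$\frac{d\lambda}{d+\lambda}=q(1-\beta)+\frac{(K-1)\lambda^2}{(d+\lambda)(q+\lambda)}\le q(1-\beta)+4K\tau^2.$$
Substituting in (8) gives $\mathcal P\ge K+1-C_0(K/d)^{1/4}$. ∎

### C.6 Proof of Theorem 8

Here $\eta\to0$. By Theorem 5(b) and $F\ge F_*\ge d/N$, the ratio for $\hat\theta_{\rm AH}$ is at most
$$(1+o(1))\Big(1+\frac{(K+1)N}{dN_0}\Big). \tag{9}$$

For the lower bound, use the simplex of C.5 with $M=c\bar\rho$. The hypotheses allow us to choose $b$ with $b\sqrt{N_0}\to\infty$, $b\sqrt d\to0$ and $bK/M\to0$. Give the coordinates of $\xi\in\mathbb R^d$ independent cosine priors of half-width $b$, and set
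$$\theta_0=\theta^\circ+\xi,\qquad\theta_k=\theta^\circ+P^\perp\xi+Mu_k.$$
Then $\delta_k=Mu_k-P\xi$, so $\rho\le\bar\rho$ eventually.

The information matrix in Lemma 11 is $N_0I+N_SP^\perp+o(N_0)I$. Every estimator therefore has average risk at least
$$(1-o(1))\Big(\frac{K-1}{N_0}+\frac{d-K+1}N\Big).$$

Take $\alpha$ from (7) with $x=P\xi$, so that $\sum\alpha_k\delta_k=0$. The coordinates of $P\xi$ are at most $2b$ in absolute value. Hence $|\alpha_k/\bar\alpha_k-1|\le\eta':=CbK/M=o(1)$.

The quantities $n_k=\lfloor\alpha_kN_S/(1+\eta')\rfloor$ are feasible, and $N_0+s=(1-o(1))N$. Their bias comes only from rounding, and its square is $O(K^2\bar\rho^2/N^2)=o(d/N)$. So $F_Q\le(1+o(1))\,d/N$ uniformly on the support of the prior. For all three benchmarks, the minimax ratio is at least
$$(1-o(1))\Big(1+\frac{(K-1)(N-N_0)}{dN_0}\Big). \tag{10}$$

Since $N/N_0\asymp K$, the brackets in (9) and (10) differ from $1+KN/(dN_0)$ by $O(K/d)$. This is negligible, because $K/d\le d^{-1/2}(1+K^2/d)$. ∎

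### C.7 Proof of Theorem 9

**Construction.** We build a short list of candidates from the sources alone. Let $T=\lfloor\log_2d\rfloor+1$. Independently assign each source to batch $B_j$ with probability $\omega_j=1/(j(j+1))$, for $j\le T$. Some sources may remain unassigned.

Start with $V_1=\mathbb R^d$. At stage $j$, let $r_j=\dim V_j$ and write $y_k=P_{V_j}Y_k$. Branch over all pairs $p,p'\in B_j$ and over two options.

- *Stop.* Record $y_p$.
- *Continue* (if $j<T$). Form
$$Q=\sum_{k\in B_j:\ |y_k-y_p|\le|y_{p'}-y_p|}(y_k-y_p)(y_k-y_p)^T.$$
Let $V_{j+1}\subset V_j$ be spanned by its top $\lfloor r_j/2\rfloor$ eigenvectors. Let $W_j$ be the orthogonal complement of $V_{j+1}$ in $V_j$. Record $P_{W_j}Y_p$.

Each stopped branch adds the sum of its records to the list. We also add the averages of all nonempty sets of at most $s_0=C_1\Lambda^6$ sources. The list has at most $TK^{2T}+(K+1)^{s_0}\le e^{C\Lambda^7}$ elements.

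Let $\tilde\theta$ be the list element nearest to $Y_0$. The estimator $\hat\theta$ is the projection of $\tilde\theta$ onto $B(Y_0,C_2\sqrt{d/N_0})$.

**Concentration.** Write $Y_k=\mu_k+Z_k$ with $\mathbb EZ_k=0$. The tail assumption gives $|\mu_k-\theta_k|\le C/\sqrt{N_k}$, and $Z_k$ is sub-Gaussian with variance proxy $C/N_k$. By a net argument, for a fixed $r$-dimensional subspace $V$ and a fixed set $I$ of sources,
$$|P_V\bar Z_I|^2\le\frac{C(r+x)}{n|I|}\quad\text{with probability at least }1-e^{-x}. \tag{11}$$
Bars denote averages over the indicated set.

Similarly, for large $C_2$, the ball around $Y_0$ contains $\theta_0$ with probability at least $1-d^{-2}$. In all cases $\|\hat\theta-\theta_0\|_4^2\le Cd/N_0$. This already proves the bound for any $S$ with $|S|n\le N_0$.

**The list contains a good point.** Fix $S$ with $s=|S|>N_0/n$. Put $h=\max_{k\in S}|\delta_k|+C/\sqrt n$, so that $|\mu_k-\theta_0|\le h$ on $S$ and $nh^2\ge1$. We claim that, with probability at least $1-Cd^{-2}$, some list element $\theta^\dagger$ satisfies
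$$|\theta^\dagger-\theta_0|^2\le C\Big(\frac{d+\Lambda^4K}{sn}+h^2\Big). \tag{12}$$

If $s\le s_0$, take $\theta^\dagger=\bar Y_S$ and use (11).

Otherwise, let $I_j=S\cap B_j$. Apply Chernoff's bound to $|I_j|$. Apply the bounded-differences inequality to the norm of $\sum_{k\in S}(1_{k\in B_j}-\omega_j)(\mu_k-\bar\mu_S)$, whose mean is at most $2h\sqrt s$. With the required probability, for all $j\le T$,
$$|I_j|\ge\frac{s\omega_j}2,\qquad|\bar\mu_{I_j}-\bar\mu_S|^2\le\frac{Ch^2\Lambda}{s\omega_j^2}. \tag{13}$$

Condition on such an assignment, and follow one branch. At stage $j$, take $p=\min I_j$, and take $p'\in I_j$ to maximize $|y_{p'}-y_p|$. Stop at the first stage with $r_j\le nh^2$. This happens by stage $T$, since $r_T=1$.

On this branch, $V_j$ depends only on earlier batches, so it is independent of the data in $B_j$. By (11) and a union bound, with the required probability, every stage and every $k\in I_j$ satisfy
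$$|P_{V_j}Z_k|^2\le\frac{C(r_j+\Lambda)}n,\qquad|P_{V_j}\bar Z_{I_j}|^2\le\frac{C(r_j+\Lambda)}{n|I_j|}. \tag{14}$$

At a continuing stage, $h^2<r_j/n$. Every vector in the sum defining $Q$ then has squared length at most $Cr_j\Lambda/n$. So for any unit $u\in W_j$,
$$u^TQu\le2\operatorname{tr}Q/r_j\le CK\Lambda/n.$$
That sum includes all of $I_j$, so $|I_j|\,(u^T(\bar Y_{I_j}-Y_p))^2\le u^TQu$. Together with (13) and (14), this gives
$$|P_{W_j}(Y_p-\bar\mu_S)|^2\le C\Big(\frac{r_j+K\Lambda}{ns\omega_j}+\frac{h^2\Lambda}{s\omega_j^2}\Big).$$
At the stopping stage, (14) gives $|P_{V_j}(Y_p-\bar\mu_S)|^2\le C(h^2+\Lambda/n)$.

The recorded subspaces form an orthogonal decomposition of $\mathbb R^d$, so these squared errors add. We have
$$\sum_jr_j/\omega_j\le Cd,\qquad\sum_j1/\omega_j\le C\Lambda^3,\qquad\sum_j1/\omega_j^2\le C\Lambda^5.$$
Since $\Lambda^6\le s\le K$ and $|\bar\mu_S-\theta_0|\le h$, (12) follows.

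**Selection.** Let $\xi$ be the largest positive part of $u^T(Y_0-\theta_0)$ over the unit directions $u$ from $\theta^\dagger$ to other list elements. The list is independent of $Y_0$, so $\mathbb E\xi^2\le C\Lambda^7/N_0$. By the choice of $\tilde\theta$,
$$|\tilde\theta-\theta_0|^2\le|\theta^\dagger-\theta_0|^2+2\xi|\tilde\theta-\theta^\dagger|.$$
Hence $|\tilde\theta-\theta_0|\le|\theta^\dagger-\theta_0|+2\xi$.

The final projection cannot increase this error when the ball contains $\theta_0$. The failure events have total probability at most $Cd^{-2}$, so by Cauchy-Schwarz they contribute at most $C/N_0$. Finally, $h^2\le2\max_{k\in S}|\delta_k|^2+CK/(sn)$ and $1/(sn)\le2/(N_0+sn)$. Minimizing over $S$ completes the proof. ∎

## Appendix D: Limitations

- **Target sample size.** Theorem 4 covers $N_0\ll d$, but Theorem 5 needs $d\log N_0$ to be small relative to $N_0$.
- **Regularity.** Algorithm 1 uses the model's Fisher information, which must be well conditioned. The results do not cover singular models such as overparameterized networks.
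- **Remaining gaps.** Theorem 7 identifies the exact constant only as $K/d\to0$; otherwise it determines it within 2. The estimator of Theorem 9 takes quasi-polynomial time, and its logarithmic factors are not optimized.
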